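\documentclass[a4paper]{svmult}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\rc}{rc}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal X}
\newcommand{\EF}{\mathcal E}
\newcommand{\cEF}{\overline{\mathcal E}}

\begin{document}

\title*{Presenting the border of an exponential family with few parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The closure of a lattice exponential family on a finite set is the image of a monomial map with nonnegative parameters. Such a map needs one parameter for each of the $N$ facets of the marginal polytope. We show that it stays onto when its parameters are replaced by suitable polynomials, with nonnegative integer coefficients, in a number of variables that can be exponentially smaller. First, we determine the least number of parameters of a subtraction-free presentation in terms of the face lattice. If there are $\Phi$ faces, this number lies between $\log_2\Phi$ and $\log_2\Phi+\log_2\log_2\Phi+5$. Second, in dimension $d$, $O(d^2\log N)$ parameters suffice with no increase of the degree, and in the worst case this is optimal up to a factor $\log d$. For the pairwise interaction model on $k$ binary variables, the number of parameters drops from at least $1.5^k$ to $O(k^2\log k)$.}

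\keywords{Algebraic Statistics, Extended Exponential Family, Face Lattice, Hidden Variables, Marginal Polytope.}

\section{Background}
\label{sec:BG}

Let $\X$ be a set of $n$ points with a strictly positive measure $\mu$, and let $T_1,\dots,T_m$ be integer valued statistics. The object of this note is the closure $\cEF$, under pointwise convergence, of the \emph{exponential family} $\EF$ of densities
\begin{equation*}
  p(x;\theta)\propto\exp\Big(\sum_{j=1}^m\theta_jT_j(x)\Big),\quad\theta\in\reals^m .
\end{equation*}
Malag\`o and Pistone \cite[Th.~3]{MP} proved that a single monomial map covers the whole \emph{extended family} $\cEF$. We ask how many parameters such a description requires. The present section recalls what is known and makes the question precise. The answers are Theorems \ref{th:exact}, \ref{th:log} and \ref{th:linear} in Section \ref{sec:main}.

We put $V=\Span(1,T_1,\dots,T_m)$ and $\dim V=d+1$, and we assume $d\ge1$. If $f\ge0$ is a nonzero function on $\X$, then $[f]$ is the density proportional to $f$. We write $\reals_+=[0,\infty)$, $[r]=\{1,\dots,r\}$ for an integer $r$, and $0^0=1$. Logarithms without a base are natural.

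\subsection{Faces, traces, closure}

The \emph{marginal polytope} $M$ is the convex hull of $T(\X)$, and it has dimension $d$. See \cite{Ziegler} for the standard facts on polytopes used below. We identify a face $G$ of $M$ with the set $T^{-1}(G)\subseteq\X$. The faces are then exactly the zero sets of the elements of the cone $V_+=\{v\in V:v\ge0\}$. We denote by $N$ the number of facets and by $\Phi$ the number of faces, $\emptyset$ and $M$ included. The letter $F$ always stands for a facet.

The cone $V_+$ has one extreme ray for each facet $F$, formed by the elements that vanish on $F$. Let $b_F$ be the primitive integer vector on this ray. The $b_F$'s span $V$. As $1$ is a rational interior point of $V_+$, there are integers $\nu_F\ge1$ such that
\begin{equation}\label{eq:balance}
  \sum_F\nu_Fb_F\quad\text{is constant on }\X .
\end{equation}

For a nonempty face $G$, the \emph{trace} $\EF_G$ is the set of densities $p$ with support $G$ such that $\log p|_G\in V|_G$. Taking the class of $\log p|_G$ modulo constants identifies $\EF_G$ with the vector space $W_G=V|_G/\reals1$, whose dimension is $\dim G$. It is classical, see \cite{BN} and \cite[Th.~1 and 2]{MP}, that
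\begin{equation}\label{eq:closure}
  \cEF=\bigcup_{G\ne\emptyset}\EF_G .
\end{equation}

\subsection{Monomial and positive presentations}

The theorem of Malag\`o and Pistone, first stated by Rapallo \cite{Rapallo}, uses one nonnegative parameter for each element of the Hilbert basis of $V_+$. Rauh, Kahle and Ay \cite[Sec.~2.3]{RKA} show that the elements $b_F$ of that basis are enough, and they allow real exponents. Thus $\cEF$ is covered by the \emph{facet model}
\begin{equation}\label{eq:facet}
  \zeta^B(x)=\prod_F\zeta_F^{\,b_F(x)},\quad\zeta\in\reals_+^N .
\end{equation}
We shall need only two evident properties of \eqref{eq:facet}. The support of $\zeta^B$ is the intersection of the facets with $\zeta_F=0$. If $\zeta^B\ne0$, then $[\zeta^B]\in\cEF$ by continuity.

No monomial map does better than \eqref{eq:facet}, see Proposition \ref{pr:degree}, and $N$ can be exponential in $d$. We therefore allow sums of monomials.

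\begin{definition}
A polynomial is \emph{positive} if it is not zero and its coefficients are nonnegative. A \emph{positive presentation} with $r$ parameters is a family $f=(f_x)_{x\in\X}$ of positive polynomials in $z_1,\dots,z_r$ such that
\begin{equation*}
  \cEF=\{[f(z)]:z\in\reals_+^r,\ f(z)\ne0\}.
\end{equation*}
The least possible $r$ is denoted by $\rho$.
\end{definition}

If the coefficients are integers, write $f_x$ as a sum of monomials with coefficient one, and regard each of them as a hidden state of weight $\mu(x)$ lying over $x$. Then $\cEF$ is exactly the marginal on $\X$ of a monomial model with $r$ parameters, that is, of an $A$-model in the sense of \cite{GMS}.

Positive presentations keep the feature that makes monomial ones useful for structural zeros \cite{CP}: the support is read off from the set of vanishing parameters. Indeed, for $J\subseteq[r]$ put
\begin{equation*}
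  O_J=\{z\in\reals_+^r:z_j>0\iff j\in J\},\qquad z^J=\prod_{j\in J}z_j .
\end{equation*}
The support of $f(z)$ is constant on $O_J$ and increases with $J$. The mean parameterization and the toric patches of Krasauskas \cite{Krasauskas} do not have this feature. They use only $d$ parameters, but these range over $M$, so the facet inequalities have been moved into the parameter domain. A different measure of complexity, the rank of a tensor network representing a border density, is studied in \cite{GE}.

All the presentations constructed below have the form
\begin{equation}\label{eq:subst}
  f(z)=g(z)^B,\quad\text{i.e.}\quad f_x(z)=\prod_Fg_F(z)^{b_F(x)},
\end{equation}
with positive polynomials $g_F$. They show that \eqref{eq:facet} is already onto when $\zeta$ is confined to $g(\reals_+^r)$, so each of them implies the theorem of Malag\`o and Pistone. Our lower bounds do not assume the form \eqref{eq:subst}.

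\subsection{Degree and surjectivity}

Polynomial maps into toric varieties are described by means of facet variables in \cite{CKM}. The next statement is an elementary instance of the same idea.

\begin{proposition}\label{pr:degree}
Let $f$ be a positive presentation with $r$ parameters. Then $\deg f_x\ge\sum_Fb_F(x)$ for every $x$. Equality holds for every $x$ if, and only if, $f(z)=(Cz)^B$ for a nonnegative $N\times r$ matrix $C$. If all the $f_x$'s are monomials, then $r\ge N$.
\end{proposition}
\begin{proof}
Write $f_x=c(x)\prod_kh_k^{a_k(x)}$, with pairwise non-proportional irreducible real polynomials $h_k$ and $a_k\ne0$. On the open orthant, $\log f(z)\in V$. Hence $\prod_xf_x^{w(x)}=1$ identically, for each integer vector $w$ orthogonal to $V$ in the standard scalar product. These vectors span $V^\perp$, so unique factorization gives $a_k\in V_+$.

Given $F$, take $z$ such that $f(z)$ has support $F$. Some $h_k$ vanishes at $z$, and then $a_k$ vanishes on $F$. Thus $a_k$ is a positive integer multiple of $b_F$. Distinct facets give distinct indices $k$, which proves the inequality. In the monomial case the $h_k$'s are variables, so $r\ge N$.

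If equality holds for all $x$, there is exactly one factor $h_F$ for each facet. It has degree one and exponent $b_F$, and there are no other factors. As $h_F$ has no zero in the open orthant, we may take it positive there, so that its coefficients are nonnegative. It has a zero in $\reals_+^r$, so it has no constant term. Finally $c>0$ and $\log c\in V=\Span(b_F)$, so $c$ can be absorbed by rescaling the $h_F$'s. The converse is clear.\qed
\end{proof}

We denote by $\lambda$ the least number of parameters of a positive presentation of \emph{least degree}, that is, of the form $(Cz)^B$. Clearly $\rho\le\lambda\le N$.

Surjectivity will come from a standard consequence of Brouwer's theorem.

\begin{lemma}\label{le:brouwer}
Let $U$ be the closed ball with center $y$ and radius $\delta$ in a finite dimensional normed space $W$. If $\Psi\colon U\to W$ is continuous and $\|\Psi(w)-w\|\le\delta$ on $U$, then $y\in\Psi(U)$.
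\end{lemma}
\begin{proof}
The map $w\mapsto y+w-\Psi(w)$ sends $U$ into itself, so it has a fixed point.\qed
\end{proof}

\section{Extended families with few parameters}
\label{sec:main}

\subsection{The least number of parameters}

A presentation has to assign a zero pattern to each face, and the pattern has to leave enough free parameters to cover the trace. These turn out to be the only obstructions.

\begin{definition}
A \emph{face code} of length $r$ assigns a set $J_G\subseteq[r]$ to each nonempty face $G$, in such a way that
\begin{enumerate}
\item $J_H\subseteq J_G$ implies $H\subseteq G$;
\item $\#J_G\ge\dim G$.
\end{enumerate}
\end{definition}

The sets $J_G$ are distinct. They are also nonempty, because $M$ has two disjoint nonempty faces. The converse of the first condition is not required. Requiring it leads to embeddings of the face lattice into a Boolean lattice, as studied in \cite[Sec.~2.5]{FKPT}.

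\begin{theorem}\label{th:exact}
The number $\rho$ is equal to the least length of a face code of $M$. In particular, it depends only on the face lattice. It is attained by a presentation $g(z)^B$ in which the $g_F$'s have nonnegative integer coefficients.
\end{theorem}
\begin{proof}
Let $f$ be a positive presentation with $r$ parameters, and let $G$ be a nonempty face. The sets $O_J$ on which $f$ has support $G$ are mapped smoothly into $W_G$, and their images cover $W_G$. If $\#J<\dim G$, the image of $O_J$ has measure zero. Hence one of these $J$'s has at least $\dim G$ elements, and we call it $J_G$. The support increases with $J$, so we have obtained a face code of length $r$.

Conversely, let a face code of length $r$ be given. We construct $g$ in four steps.

\emph{Step 1: supports.} We shall take
\begin{equation}\label{eq:g}
  g_F=\sum_{G\not\subseteq F}h_{G,F},
\end{equation}
where $h_{G,F}$ is a positive integer polynomial in the variables $z_j$, $j\in J_G$, and is divisible by $z^{J_G}$. On $O_{J_G}$, the term $h_{H,F}$ is positive if $J_H\subseteq J_G$ and is zero otherwise. In the first case $H\subseteq G$. It follows that $g_F=0$ on $O_{J_G}$ if $G\subseteq F$. If $G\not\subseteq F$, then on $O_{J_G}$
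\begin{equation*}
  g_F=h_{G,F}+g_F^0>0,\qquad g_F^0=\sum_{H\not\subseteq F,\ J_H\subsetneq J_G}h_{H,F}.
\end{equation*}
A face is the intersection of the facets that contain it, so $g(z)^B$ has support $G$ on $O_{J_G}$. Let $\bar b_F$ be the class of $b_F|_G$ in $W_G$; it is zero if $G\subseteq F$. By \eqref{eq:closure}, it is enough to arrange, for each $G$, that the map
\begin{equation*}
  \Theta\colon O_{J_G}\to W_G,\qquad\Theta(z)=\sum_{F\not\supseteq G}\log g_F(z)\,\bar b_F ,
\end{equation*}
is onto. The polynomials $g_F^0$ involve only faces strictly contained in $G$. We treat the faces by increasing dimension, so that the $g_F^0$'s are already fixed when we come to $G$.

\emph{Step 2: the new terms.} Let $l=\dim G$. After relabeling the variables, $J_G=[k]$ with $k\ge\max(l,1)$. Choose facets $F_1,\dots,F_l$ such that the $\bar b_{F_i}$'s are a basis of $W_G$. This basis identifies $W_G$ with $\reals^l$, which we endow with the maximum norm.

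If $k=1$, put $q_1=z_1$. If $k\ge2$, write $s=z_1\cdots z_k$, $t=z_2$ and $\langle a\rangle=a+a^{-1}$, and put
\begin{equation*}
  q_1=\frac{s}{\langle t\rangle},\qquad
  q_2=\frac{\langle st\rangle\,\langle t/5\rangle^2}{\langle s/t\rangle\,\langle5t\rangle^2},\qquad
  q_i=z_i\quad(3\le i\le k).
\end{equation*}
The purpose of this choice is to reach every point of $W_G$ from the region $s\ge1$, where the old terms $g_F^0$ can be made negligible.

Each $q_i$ is a quotient of positive integer polynomials. Let $D_0$ be the product of the denominators, let $\sigma=2+z_1+\dots+z_k$, and let $K\ge1$ be an integer to be chosen. Put $Q_{F_i}=q_i$ for $i\le l$, and $Q_F=1$ for the other facets. Then
\begin{equation*}
  h_{G,F}=\big(z^{J_G}D_0\,\sigma^K\big)^{\nu_F}Q_F
\end{equation*}
is a polynomial of the kind required in Step 1. By \eqref{eq:balance}, $\sum_{F\not\supseteq G}\nu_F\bar b_F=0$, and therefore
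\begin{equation}\label{eq:theta}
  \Theta=(\log q_1,\dots,\log q_l)+\Delta,\qquad
  \Delta=\sum_{F\not\supseteq G}\log\Big(1+\frac{g_F^0}{h_{G,F}}\Big)\,\bar b_F .
\end{equation}
If $l=0$ there is nothing to prove. If $k=l=1$, then $g_F^0=0$ because no $J_H$ is empty, and $\Theta=\log z_1$ is onto. From now on $k\ge2$ and $l\ge1$.

\emph{Step 3: the choice of $K$.} On $\Omega=\{z\in O_{J_G}:s\ge1\}$ we have $\sigma\ge2$ and $\sigma^{-k}\le z_j\le\sigma$ for $j\le k$. Hence every positive polynomial in $z_1,\dots,z_k$ is bounded on $\Omega$, from above and from below, by fixed powers of $\sigma$. So there is a constant $\kappa$, independent of $K$, such that on $\Omega$
\begin{equation*}
  0\le g_F^0/h_{G,F}\le\sigma^{\kappa-K}\le2^{\kappa-K},\quad K\ge\kappa .
\end{equation*}
We fix $K$ so large that $\|\Delta\|\le1/2$ on $\Omega$.

\emph{Step 4: surjectivity.} We regard $\reals^l$ as a subspace of $\reals^k$ by appending zeros. Let $y\in\reals^l$, choose $\varepsilon=\pm1$ with $\varepsilon y_2\ge0$, and put $c=\log5>3/2$. For $w\in\reals^l$ with $\|w-y\|\le3$, define
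\begin{equation*}
  u=2c+\varepsilon w_2/2,\qquad\alpha=u+\max(w_1,0),\qquad\beta=\varepsilon\big(u+\max(-w_1,0)\big).
\end{equation*}
Then $\min(\alpha,|\beta|)=u\ge2c-3/2>c$. The equations $\log s=\alpha$, $\log t=\beta$ and $\log z_i=w_i$, $3\le i\le k$, determine a point $z(w)\in\Omega$, which depends continuously on $w$. We have
\begin{equation*}
  \alpha-|\beta|=w_1,\qquad
  |\alpha+\beta|-|\alpha-\beta|+2|\beta-c|-2|\beta+c|=2\varepsilon u-4\varepsilon c=w_2 .
\end{equation*}
Since $0\le\log\langle a\rangle-|\log a|\le\log2$ for $a>0$, it follows that $|\log q_i(z(w))-w_i|\le3\log2$ for all $i$. By \eqref{eq:theta},
\begin{equation*}
  \|\Theta(z(w))-w\|\le3\log2+1/2<3 .
\end{equation*}
Lemma \ref{le:brouwer} shows that $y$ is a value of $\Theta$.\qed
\end{proof}

Faces of high dimension need large sets $J_G$, and large sets are scarce. To evaluate $\rho$ we must know that such faces are scarce too. Wegner \cite{Wegner}, see also \cite[Th.~1.2]{Nevo}, proved the Kruskal--Katona inequalities for finite ranked meet semilattices with the diamond property, hence for face lattices. Call $\dim G+1$ the \emph{rank} of $G$. We use the following special case.
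\begin{quote}
(W) Let $1\le k\le R$ be integers. If $M$ has at least $\binom Rk$ faces of rank $k$, then it has at least $\binom Rj$ faces of rank $j$, for $0\le j\le k$.
\end{quote}
Taking $R=k=d+1$ gives $\Phi\ge2^{d+1}$. The first lower bound in the next theorem is the counting argument that Goemans \cite{Goemans} applied to extended formulations.

\begin{theorem}\label{th:log}
For every lattice exponential family,
\begin{equation*}
  \log_2\Phi\ \le\ \rho\ <\ \log_2\Phi+\log_2\log_2\Phi+5 .
\end{equation*}
The upper bound is met by a presentation $g(z)^B$ with $r$ parameters in which the $g_F$'s have nonnegative integer coefficients and degree at most $r+2$. Moreover,
\begin{equation*}
  \rho\ \ge\ \log_2\Phi+\tfrac12\log_2\log_2\Phi-\log_2(2d),
\end{equation*}
so that a term of order $\log\log\Phi$ cannot be avoided.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} A face code of length $\rho$ consists of $\Phi-1$ distinct nonempty sets, so $2^\rho\ge\Phi$. In some dimension there are at least $(\Phi-2)/d\ge\Phi/(2d)$ faces, and their sets $J_G$ form an antichain. Sperner's theorem gives
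\begin{equation*}
  \frac{\Phi}{2d}\le\binom{\rho}{\lfloor\rho/2\rfloor}\le\frac{2^\rho}{\sqrt\rho}\le\frac{2^\rho}{\sqrt{\log_2\Phi}} .
\end{equation*}

\emph{A short code.} Put $L=\log_2\Phi\ge2$, $R=\lceil L\rceil+1$, $a=\lceil R/2\rceil$ and $s=\lceil\log_2R\rceil\ge2$. Then $\Phi\le2^{R-1}$ and all ranks are smaller than $R$. Our ground set is the disjoint union of $[R]$, a copy of $[s]$, and a symbol $*$. As $R<L+2\le2L$, its size is
\begin{equation*}
  r=R+s+1<L+\log_2L+5 .
\end{equation*}

If $a<k<R$, there are fewer than $\binom Rk$ faces of rank $k$, since otherwise (W) would give $\Phi\ge\sum_{j\le k}\binom Rj>2^{R-1}$. Assign distinct $k$-subsets of $[R]$ to these faces. Adjoin to each of them the subset of $[s]$ formed by the positions of the ones in the binary expansion of $R-k$.

To the nonempty faces of rank at most $a$, assign distinct sets consisting of an $a$-subset of $[R]$, an $\lfloor s/2\rfloor$-subset of $[s]$, and the symbol $*$. There are enough such sets, because
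\begin{equation*}
  \binom Ra\binom s{\lfloor s/2\rfloor}\ge\frac{2^{R-1}}{\sqrt R}\,2^{s/2}\ge\Phi .
\end{equation*}

In both cases $\#J_G>\dim G$. We claim that the $J_G$'s form an antichain. Suppose that $J_H\subseteq J_G$ for two sets of the first kind, where $H$ has rank $k$ and $G$ has rank $k'$. Then $k\le k'$ and $R-k\le R-k'$, so $k=k'$ and $H=G$. The sets of the second kind are distinct and of equal size. A set of the second kind is not contained in one of the first kind, because of $*$. The opposite inclusion is excluded by the sizes of the parts in $[R]$.

\emph{Polynomials of low degree.} For an antichain, the polynomials $g_F^0$ of the previous proof vanish, and the terms of \eqref{eq:g} can be monomials. With the notation of Step 2, take $h_{G,F_i}=z^{J_G}z_i^\gamma$ for $i\le l$, and $h_{G,F}=z^{J_G}$ for the other facets, where $\gamma\in\{1,2\}$ depends on $G$. Let $l\ge1$, put $z_j=1$ for $l<j\le k$, and let $\xi\in\reals^l$ be the coordinate vector of $\sum_F\bar b_F$. In the variables $w_i=\log z_i$, $i\le l$,
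\begin{equation*}
  \Theta=\gamma w+(w_1+\dots+w_l)\,\xi .
\end{equation*}
This linear map has determinant $\gamma^{l-1}(\gamma+\xi_1+\dots+\xi_l)$, which is nonzero for at least one of the two values of $\gamma$. With that value, $\Theta$ is onto. By Step 1, $g(z)^B$ is a presentation, and $\deg g_F\le r+2$.\qed
\end{proof}

\begin{remark}
Consider any parameterization of $\cEF$, polynomial or not, in which the support depends only on the set of vanishing parameters. It has at least $\log_2(\Phi-1)$ parameters. Hence substitutions in the facet model are asymptotically optimal in this larger class as well.
\end{remark}

\subsection{Presentations of least degree}

We now keep the degrees of the monomial model \eqref{eq:facet}. By Proposition \ref{pr:degree}, the substitution must be linear. We shall replace each $\zeta_F$ by the sum of some of the new parameters.

A \emph{flag} is a chain of faces $G_0\subset\dots\subset G_{d-1}$ with $\dim G_i=i$. Let $\omega$ be the number of flags, so that $N\le\omega$. Fix an ordering $F_1,\dots,F_N$ of the facets. The \emph{facet set} of a flag is obtained by taking, for each $i$, the first facet that contains $G_i$. It has at most $d$ elements, and all of them contain $G_0$.

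\begin{definition}
An $N\times r$ matrix $C$ with entries in $\{0,1\}$ is \emph{separating} if, for the facet set $S$ of each flag and for each facet $F$, some column of $C$ has a one in row $F$ and zeros in all the rows of $S\setminus\{F\}$.
\end{definition}

The greedy decomposition in the next proof is the one behind pulling triangulations, see \cite{DRS}.

\begin{lemma}\label{le:separating}
If $C$ is separating, then $f(z)=(Cz)^B$ is a positive presentation.
\end{lemma}
\begin{proof}
For $v\in W_M=V/\reals1$, let $v_0$ be the representative with minimum zero. Define, for $i=1,\dots,N$,
\begin{equation*}
  \alpha_{F_i}=\min_{x\notin F_i}\frac{v_{i-1}(x)}{b_{F_i}(x)},\qquad v_i=v_{i-1}-\alpha_{F_i}b_{F_i}.
\end{equation*}
The $\alpha_F$'s are continuous nonnegative functions of $v$, and $v_i\in V_+$. The zero sets $Z_i$ of the $v_i$'s are nonempty faces, with $Z_0\subseteq\dots\subseteq Z_N$ and $Z_i\not\subseteq F_i$. Thus $Z_N$ lies in no facet, so $v_N=0$ and $v_0=\sum_F\alpha_Fb_F$.

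If $\alpha_{F_i}>0$, then $Z_{i-1}\subseteq F_i$. For $j<i$ we have $Z_j\subseteq Z_{i-1}$ and $Z_j\not\subseteq F_j$, so $F_i$ is the first facet containing $Z_{i-1}$. Extend the chain of those $Z_i$'s that differ from $M$ to a flag, with facet set $S$. Then $\alpha_F=0$ for $F\notin S$.

Define $z(v)\in(0,1]^r$, continuously in $v$, by
\begin{equation*}
  z_j(v)=\exp\big(-\max_FC_{Fj}\,\alpha_F\big).
\end{equation*}
If $C_{Fj}=1$, then $z_j(v)\le\euler^{-\alpha_F}$. Equality holds for the column that the separating property provides for $S$ and $F$. Therefore $\euler^{-\alpha_F}\le(Cz(v))_F\le r\,\euler^{-\alpha_F}$, and
\begin{equation}\label{eq:tropical}
  \log f(z(v))=-v_0+\sum_F\delta_Fb_F,\qquad0\le\delta_F\le\log r .
\end{equation}
Hence the continuous map of $W_M$ that sends $v$ to the class of $-\log f(z(v))$ is at bounded distance from the identity. By Lemma \ref{le:brouwer} it is onto, so the densities $[f(z(v))]$ exhaust $\EF$.

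Evaluating \eqref{eq:tropical} at a zero of $v_0$ shows that $z(v)$ belongs to the compact set $\{z\in[0,1]^r:\max_xf_x(z)\ge1\}$. The map $z\mapsto[f(z)]$ is continuous on this set. Its image is compact and contains $\EF$, so it contains $\cEF$.\qed
\end{proof}

\begin{lemma}\label{le:flags}
We have $\omega\le\min(n,N)^d$ and $\omega\le\Phi^{\lceil\log_2(d+1)\rceil}$.
\end{lemma}
\begin{proof}
Put $G_{-1}=\emptyset$ and $G_d=M$. A flag is determined by points $x_i\in G_i\setminus G_{i-1}$, $0\le i<d$. It is also determined by a choice, for each $i$, of a facet that contains $G_i$ but not $G_{i+1}$. This gives the first bound.

The second rests on the known fact that face lattices are relatively complemented; we recall the argument. Write $\vee$ for the join of faces. Given faces $G'\subseteq G\subseteq G''$, choose $H$ maximal in the interval $[G',G'']$ subject to $H\cap G=G'$. Suppose that $H\vee G\ne G''$. The interval $[H,G'']$ is the face lattice of a polytope, so one of its atoms $H'$ is not contained in $H\vee G$. Then $H'\cap(H\vee G)=H$, so $H'\cap G=G'$, contrary to maximality. Hence $H\vee G=G''$.

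Consequently, if a face $G$ of an interval $I$ determines the lower interval $I_1$ and the upper interval $I_2$, then $H\mapsto(H\cap G,H\vee G)$ maps $I$ onto $I_1\times I_2$. Thus $\#I_1\,\#I_2\le\#I$.

We claim that an interval $I$ of length at most $2^h$ has at most $(\#I)^h$ maximal chains. This is clear for $h=0$. For $h\ge1$, there are at most $\#I$ choices for the middle element of the chain. By induction, each can be completed in at most $(\#I_1\,\#I_2)^{h-1}\le(\#I)^{h-1}$ ways. This proves the claim, and the whole face lattice has length $d+1$.\qed
\end{proof}

The \emph{rectangle covering number} $\rc(M)$ is the least number of product sets whose union is the set of pairs $(F,v)$, where $v$ is a vertex outside the facet $F$. Yannakakis \cite{Yannakakis} used it as a lower bound for the size of extended formulations, see also \cite{FKPT}. The random choice in the next proof is the usual one for cover-free families; compare \cite[Prop.~3.2]{FKPT}.

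We shall also need F\"uredi's bound \cite{Furedi}. Let $2\le t<r$, and let $N$ subsets of $[r]$ be such that none is contained in the union of $t$ others. Then
\begin{equation}\label{eq:furedi}
  N\le t+\binom ru,\qquad u=\Big\lceil(r-t)\Big/\binom{t+1}2\Big\rceil .
\end{equation}

\begin{theorem}\label{th:linear}
\begin{enumerate}
\item There is a matrix $C$ with entries in $\{0,1\}$ and $\lceil\euler(d+1)\log(N\omega)\rceil$ columns such that $(Cz)^B$ is a positive presentation. In particular,
\begin{equation*}
  \lambda\le\big\lceil2\euler\,d(d+1)\log\min(n,N)\big\rceil
  \qquad\text{and}\qquad
  \lambda\le4\rho^2\lceil\log_2\rho\rceil .
\end{equation*}
\item If $M$ is simple, then $\lambda=\rc(M)$.
\item Let $d\ge4$, $N>d$ and $t=\lfloor d/2\rfloor$. There is a lattice family of dimension $d$ with $N$ facets for which
\begin{equation*}
  \lambda\ge\binom{t+1}2\Big(\frac{\log(N-t)}{\log(2\euler t^2)}-1\Big).
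\end{equation*}
For $N\ge d^3$, the right-hand side is of order $d^2\log N/\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item Let the entries of an $N\times r$ matrix $C$ be independent, equal to one with probability $1/(d+1)$ and to zero otherwise. For given $S$ and $F$, a column has the required pattern with probability at least
\begin{equation*}
  \frac1{d+1}\Big(1-\frac1{d+1}\Big)^d>\frac1{\euler(d+1)} .
\end{equation*}
So $C$ fails to be separating with probability less than $N\omega\exp\big(-r/(\euler(d+1))\big)$, which is at most one for the stated $r$. Hence a separating matrix exists, and Lemma \ref{le:separating} applies. The two bounds on $\lambda$ follow from Lemma \ref{le:flags}, together with $N\le\omega$, $d+1\le\log_2\Phi\le\rho$ and $2\euler\log2<4$.

\item In a simple polytope, a nonempty face is the intersection of exactly one set of facets. Let $(Cz)^B$ be a presentation with $r$ parameters, and for each nonempty face $G$ choose a parameter value $z(G)$ that gives the support $G$. The facets with $(Cz(G))_F=0$ have intersection $G$, so
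\begin{equation}\label{eq:pattern}
  (Cz(G))_F>0\iff G\not\subseteq F .
\end{equation}
Applied to the vertices $v$, this says that the $r$ sets $\{F:C_{Fj}>0\}\times\{v:z_j(v)>0\}$ form a rectangle covering. Thus $\lambda\ge\rc(M)$.

Conversely, given a covering by nonempty rectangles, put $C_{Fj}=1$ if $F$ occurs in the $j$-th rectangle, and $C_{Fj}=0$ otherwise. Let $S$ be the facet set of a flag and let $F$ be a facet. The intersection of the facets in $S\setminus\{F\}$ is a nonempty face. By simplicity it is not contained in $F$, so it has a vertex $v\notin F$. A rectangle that contains $(F,v)$ involves no facet through $v$, hence no facet of $S\setminus\{F\}$. Thus $C$ is separating, and $\lambda\le\rc(M)$.

\item Take a rational polar of the cyclic $d$-polytope with $N$ vertices, scaled so that its vertices are integer points. Let $\X$ be its vertex set and $T$ the inclusion map. This polytope $M$ is simple, and any $t$ of its facets meet in a nonempty face $G$ that lies in no other facet.

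Consider a presentation $(Cz)^B$ with $r=\lambda\ge d+1$ parameters. Let $F$ be distinct from the given $t$ facets. By \eqref{eq:pattern}, there is a $j$ with $z_j(G)>0$ and $C_{Fj}>0$, and column $j$ vanishes in the rows of those $t$ facets. So the $N$ sets $\{j:C_{Fj}>0\}$ satisfy the hypothesis of \eqref{eq:furedi}. Since $r\le t+u\binom{t+1}2\le2t^2u$, we get
\begin{equation*}
  N-t\le(\euler r/u)^u\le(2\euler t^2)^u .
\end{equation*}
The claim follows from $r>(u-1)\binom{t+1}2$.\qed
\end{enumerate}
\end{proof}

\begin{remark}
The saving concerns the number of parameters. Each presentation above is still a product over all the facets, and the proof of Proposition \ref{pr:degree} shows that a distinct factor for each facet is unavoidable.
\end{remark}

\begin{remark}
For real valued statistics, the setting of \cite{RKA}, scale the $b_F$'s so that \eqref{eq:balance} holds with $\nu_F=1$. Define $\rho$ and $\lambda$ by means of the maps \eqref{eq:subst}, where the positive polynomials $g_F$ are respectively arbitrary and linear. Theorems \ref{th:exact}, \ref{th:log} and \ref{th:linear} then hold with the same proofs.
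\end{remark}

\section{Examples}

\subsection{Discrete Gaussian}

Let $\X=\{1,\dots,n\}$ with $n=2^k\ge4$, and let $T(x)=(x,x^2)$. The marginal polytope is an $n$-gon, with edges $\{i,i+1\}$, $i<n$, and $\{n,1\}$. The smallest monomial presentation is
\begin{equation*}
  p(x;\zeta)\propto\zeta_n^{(x-1)(n-x)/2}\prod_{i=1}^{n-1}\zeta_i^{(x-i)(x-i-1)/2}.
\end{equation*}
Let $\gamma_1,\dots,\gamma_n$ be a cyclic Gray code, i.e. a cyclic ordering of $\{0,1\}^k$ in which neighbors differ in one position. Introduce $2k$ parameters $z_{j,0},z_{j,1}$, $j\in[k]$, and substitute
\begin{equation*}
  \zeta_i=z_{1,\gamma_i(1)}+\dots+z_{k,\gamma_i(k)} .
\end{equation*}
The facet set of a flag is contained in a pair of adjacent edges. The words of these two edges differ from each other in one position, and any third word differs from both in a position where they agree. Hence the matrix of the substitution is separating, and $2\log_2n$ parameters cover the extended family with unchanged degrees. With no constraint on the degree, Theorem \ref{th:exact} and Sperner's theorem give $\rho=\log_2n+\frac12\log_2\log_2n+O(1)$, by coding the $2n+1$ nonempty faces with subsets of middle size.

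For $n=1024$, a monomial presentation needs $1024$ parameters, while the substitution above uses $20$. Since $\binom{12}6<1024$ and $\binom{14}7\ge2049$, we have $13\le\rho\le14$.

\subsection{Binary statistics}

Assume that the $T_j$'s take values in $\{0,1\}$, as one can arrange in every hierarchical log-linear model. After discarding redundant statistics, $M$ is a full dimensional polytope in $[0,1]^d$. A triangulation of $M$ by its own vertices has at most $d!$ simplices of dimension $d$, because each has volume at least $1/d!$. Every face of $M$ is the smallest face containing some face of one of these simplices, and every flag of $M$ arises in the same way from a flag of one simplex. Therefore $\Phi\le2^{d+1}d!$ and $\omega\le(d+1)!\,d!$, and
\begin{equation*}
  \rho\le d\log_2d+O(d),\qquad\lambda=O(d^2\log d).
\end{equation*}
B\'ar\'any and P\'or \cite{BP} proved that some polytopes with vertices in $\{0,1\}^d$ have at least $(cd/\log d)^{d/4}$ facets, for an absolute constant $c>0$. For the corresponding families $\rho$ has order exactly $d\log d$, whereas a monomial presentation needs $d^{\Omega(d)}$ parameters.

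\subsection{Pairwise interactions}

Let $\X=\{0,1\}^k$, with the statistics $x_i$ and $x_ix_j$, $i<j$. Here $d=k(k+1)/2$ and $M$ is the correlation polytope. Kaibel and Weltge \cite{KW} proved that every polytope that projects onto $M$ has at least $1.5^k$ facets. So every monomial presentation has at least $1.5^k$ parameters, and the domain of the mean parameters needs at least as many linear inequalities, even with auxiliary variables. By the previous example, the extended family is nevertheless the marginal of a monomial model with $O(k^2\log k)$ nonnegative parameters, and it has a presentation of least degree with $O(k^4\log k)$ parameters.

\end{document}
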